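\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\WH}{W_{\mathrm{H}}}
\newcommand{\WA}{W_{\mathrm{AI}}}
\newcommand{\Pthr}{\Pi_{\mathrm{thr}}}
\newcommand{\Pbl}{\Pi_{\mathrm{blind}}}
\newcommand{\Pmon}{\Pi_{\mathrm{mon}}}
\newcommand{\Pdet}{\Pi_{\mathrm{det}}}
\DeclareMathOperator{\TV}{TV}

\title{How Much Is a Perfect AI Detector Worth to a Content Platform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
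A content platform that cannot tell human work from the output of generative AI (GenAI) can still encourage manual creation, by paying a bonus on every piece of content whose revenue reaches a threshold. We ask how much more the platform could earn if it knew how each piece was made. We work in the single-period mean field model of Chaimanowong (2026), where the commission rate is fixed and compensation is nonnegative. Under that model's Cobb--Douglas matching function with elasticity $\alpha$, no scheme based on a perfect detector earns more than $2-\alpha^2$ times the profit of the best threshold scheme. This holds for every GenAI model, preference distribution, production cost and commission rate, and the factor $2$ is approached as $\alpha\to0$. For general concave matching functions, and detector-based schemes whose bonus for human work is nondecreasing in revenue, the exact worst-case factor is $K(1)\approx2.356$, where $K'(t)=K(t/(1+t))$ and $K(0)=1$. If both the matching function and the bonus are general, the factor is unbounded.
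\end{abstract}

\section{Introduction}

GenAI lets a creator fill a slot on a content platform at almost no cost. Since no generative model matches consumer tastes exactly, its wide use leaves some styles oversupplied and others neglected. The platform would like to pay for manual work in the neglected styles. The difficulty is that it sees the content and the revenue, but not the production process. There are two responses to this difficulty.

\emph{Paying for provenance:} The platform can try to learn how each piece was made, through watermarks, content credentials or audited disclosure, and then reward human work directly. Such systems are costly, and their adoption depends on how much profit the information can bring.

\emph{Paying for revenue:} \citet{C26} proposed a \emph{revenue-threshold} scheme, which pays a fixed bonus on all content whose revenue is high enough. High revenue signals a neglected style, so the bonus attracts the right creators. That paper characterizes the resulting equilibria, reduces the choice of scheme to one variable, and shows that the scheme can raise profit.

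A threshold bonus also goes to any GenAI output that happens to land in a neglected style. This makes GenAI more attractive, so the bonus must be raised, which in turn raises the payment to GenAI output. The bonus ends up being divided by the probability that a GenAI output fails to qualify, and this probability can be arbitrarily small. It is therefore unclear whether threshold schemes secure any fixed share of the profit available with verified provenance.

In this work we show that they do, and we find the worst-case share. Compensation is nonnegative throughout, and the market lasts for one period. With the Cobb--Douglas matching function of \citet{C26}, a perfect detector multiplies the optimal profit by at most $2-\alpha^2$ (Theorem \ref{thm:cd}). For every commission rate, $2$ is the best constant that is independent of $\alpha$. For general concave matching functions, we consider detector-based schemes in which human work with higher revenue never receives a smaller bonus. The worst-case factor is then $\kappa\approx2.356$, given by a delay differential equation, and the bound improves to $1$ as the GenAI model approaches the preference distribution (Theorem \ref{thm:gen}). The restriction on the bonus cannot be dropped from this second result (Proposition \ref{prop:unb}). Finally, if the platform also chooses its commission rate, the same two constants bound the ratio of the entire first-best surplus to the profit of threshold schemes (Proposition \ref{prop:fb}).

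The closest work is \citet{C26}, whose model is related to that of \citet{Y24}. We take from it the model, the threshold schemes and the form of their equilibria. It compares threshold schemes with schemes that use the likelihood ratio of a piece of content, and its December revision presents threshold schemes as the optimal family that can be implemented without a detector. All these schemes pay the same amount for identical human and GenAI content. Our benchmark need not, and it contains all of them. We know of no earlier bound on the loss relative to this benchmark. In other models, \citet{CKS25} study the choice of an imperfect detector, \citet{WZM26} study mandatory disclosure, and \citet{JHK26} study how users respond to detection. \citet{L26} studies provenance subsidies in data markets, and \citet{SET24} design contracts that deter the use of a cheap generative model.

Worst-case comparisons between hidden and observed actions are familiar in contract theory, for instance as the price of unaccountability of \citet{BFN06}. In general principal--agent problems with limited liability, the loss grows with the number of actions, both for welfare \citep{BBCS16} and for the principal's profit \citep[\S7]{DEFK24}. We borrow from this literature the device of averaging over a one-parameter family of contracts, and of building worst cases in which all members of the family are about equally profitable. The loss is bounded here for a reason specific to content markets: the GenAI output that captures the bonus is output on which the platform would earn a commission even if it paid no bonus.

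\section{Model}

We use the model of \citet{C26} with two additions: compensation may depend on provenance, and the matching function need not be Cobb--Douglas.

\subsection{Basic Setups}

Let $\X\subset\mathbb{R}^d$ be a compact space of content styles. A unit mass of consumers and a unit mass of creators are both distributed with density $p$. The GenAI model is a probability density $g$. Both densities are bounded above and away from zero. We write $\E,\PP$ for expectation and probability under $p$, and $\E_g,\PP_g$ under $g$. Let
\[
s:=g/p,\qquad\text{so that}\qquad \E_g[Z]=\E[sZ],\qquad \TV(p,g)=\E(1-s)_+ .
\]
Creator $x$ either makes the content $x$ by hand at cost $c>0$, or posts a free draw from $g$. (Exit is strictly dominated by using GenAI, so we omit it.) A \emph{strategy} is a measurable function $h:\X\to[0,1]$ giving the probability of manual creation. It determines the human share $k$, the GenAI share $m$, and the ratio $u=q/p$ of the content density $q$ to the consumer density:
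\[
k:=\E h,\qquad m:=1-k,\qquad u:=h+ms .
\]
Note that $\E u=1$.

\subsection{Revenue Production}

The revenue per consumer at $x$ is $f(u(x))$. The \emph{matching function} $f:[0,\infty)\to[0,\infty)$ is continuous, increasing and strictly concave, with $f(0)=0$. The \emph{Cobb--Douglas} case is $f(u)=u^{1-\alpha}$ with $\alpha\in(0,1)$. The revenue per piece of content is $\varphi(u):=f(u)/u$, which is strictly decreasing. The platform keeps a commission $\gamma\in(0,1)$. With $a:=1-\gamma$, the creator's revenue from the content $y$ is
\[
V(y):=a\,\varphi(u(y)).
\]

\subsection{Compensation Schemes}

\begin{definition}
A \emph{compensation scheme} is a pair of nonnegative functions $\WH(y;q)$ and $\WA(y;q)$, bounded and measurable in $y$. They are paid on the content $y$ when it is made by hand and by GenAI, respectively. The scheme is
\begin{itemize}
\item \emph{blind} if $\WH=\WA$;
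\item \emph{monotone} if $\WH$ is a nondecreasing function of $V$;
\item a \emph{threshold scheme} if $\WH=\WA=w\cdot\mathbf{1}[V\ge\underline v]$ for some $w,\underline v\ge0$.
\end{itemize}
\end{definition}

A general scheme requires a perfect detector. The schemes of \citet{C26} are the blind ones, which may still use $p$, $g$ and any classifier of the content itself. The simplest use of a detector is a \emph{uniform bonus}, with $\WH$ constant and $\WA=0$. It is monotone.

\subsection{Summary and Equilibrium Concept}

The expected payoff from using GenAI is $A:=\E_g[V+\WA]$.

\begin{definition}
A strategy $h$ is an \emph{equilibrium} under a scheme if $h=1$ wherever $V+\WH>A+c$, and $h=0$ wherever $V+\WH<A+c$. The platform's profit is
\[
\Pi:=\gamma\,\E f(u)-\E[h\WH]-m\,\E_g\WA .
\]
\end{definition}

Let $\Pthr$, $\Pbl$, $\Pmon$ and $\Pdet$ be the suprema of the equilibrium profit over threshold, blind, monotone and all schemes. Then
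\[
\Pthr\le\Pbl\le\Pdet,\qquad \Pthr\le\Pmon\le\Pdet .
\]

\subsection{Discussion and Comments}

The benchmark $\Pdet$ gives the platform knowledge of $p$ and $g$, an error-free detector, and its preferred equilibrium. It also covers imperfect detectors, since a risk-neutral creator responds only to the expected payments $\WH$ and $\WA$. The quantity $\Pthr$ involves no choice of equilibrium (Lemma \ref{lem:upper}), although the threshold and the bonus must be tuned to the market.

We keep the requirement that compensation is nonnegative. If fines were allowed, then even for $g=p$ the platform could multiply its profit by $1/\gamma$ by taking back the creators' share. That would be a change of commission rather than a use of information. Fines and bans are covered by Proposition \ref{prop:fb}, where the commission is free.

\section{Equilibrium Analysis}

The natural way to use human work is to put it where supply is lowest. For $\sigma>0$ define
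\[
m(\sigma):=\frac1{\E\max\{s,\sigma\}},\qquad k(\sigma):=1-m(\sigma),\qquad \lambda(\sigma):=\sigma m(\sigma),
\]
\[
h_\sigma:=(\lambda(\sigma)-m(\sigma)s)_+,\qquad u_\sigma:=\max\{m(\sigma)s,\lambda(\sigma)\}.
\]
Then $h_\sigma$ is a strategy with GenAI share $m(\sigma)$ and supply ratio $u_\sigma$, and $k(\sigma)\le\lambda(\sigma)\le1$. The floor $\lambda$ is continuous and nondecreasing. The share $m$ is continuous and nonincreasing, equals $1$ for $\sigma\le\inf s$, and tends to $0$. We also define
\begin{gather*}
R(\sigma):=\E f(u_\sigma),\qquad R_0:=\E f(s),\qquad G(\sigma):=\PP_g[s\ge\sigma],\\
D(\sigma):=\varphi(\lambda(\sigma))-\E_g\varphi(u_\sigma)=\E_g\big(\varphi(\lambda(\sigma))-\varphi(m(\sigma)s)\big)_+,\qquad B(\sigma):=c-aD(\sigma).
\end{gather*}
Here $aD$ is the revenue advantage of content at the floor over a GenAI draw, and $B$ is the part of the cost $c$ that this advantage leaves uncovered. The function $D$ is continuous and nonincreasing, and
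\begin{equation}\label{eq:basic}
0\le D(\sigma)\le\varphi(\lambda(\sigma))G(\sigma),\qquad 1-m(\sigma)G(\sigma)=\lambda(\sigma)\PP[s<\sigma].
\end{equation}

\begin{lemma}[Attainable Profits]\label{lem:lower}
Let $\sigma>0$.
\begin{enumerate}
\item Every strategy with $m\ge m(\sigma)$ has $\E f(u)\le R(\sigma)$. In particular, $R$ is nondecreasing. If $k(\sigma)=\theta k(\sigma')$ with $\theta\in[0,1]$, then $R(\sigma)\ge(1-\theta)R_0+\theta R(\sigma')$.
\item If $B(\sigma)\ge0$, then $h_\sigma$ is an equilibrium under the uniform bonus $B(\sigma)$, with profit $\gamma R(\sigma)-k(\sigma)B(\sigma)$.
\item If $G(\sigma)>0$, then
\begin{equation}\label{eq:thr}
\Pthr\ge\gamma R(\sigma)-B(\sigma)_+\left(k(\sigma)+\frac{1-G(\sigma)}{G(\sigma)}\right).
\end{equation}
In particular, $\Pthr\ge\gamma R_0>0$.
\end{enumerate}
\end{lemma}

For Cobb--Douglas matching, the equilibrium behind (\ref{eq:thr}) and its profit are those of \citet[Propositions 5.3 and 5.7 of the April version]{C26}. Comparing the last two parts shows that the cost of implementing $h_\sigma$ without a detector is the extra rent $B(1-G)/G$. The next result gives bounds in the other direction.

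\begin{lemma}[Limits on Profit]\label{lem:upper}
Let $h$ be an equilibrium under some scheme, with profit $\Pi$.
\begin{enumerate}
\item For every strategy $h_1$, with GenAI share $m_1$ and supply ratio $u_1$,
\begin{equation}\label{eq:compare}
\Pi\le\E[f(u)-a\,u_1\varphi(u)]-c(m_1-m).
\end{equation}
\item If the scheme is monotone, then $h$ is almost everywhere equal to $1$ or to some $h_\sigma$. Moreover,
\[
\Pmon\le\sup_{\sigma>0}\big\{\gamma R(\sigma)-k(\sigma)B(\sigma)_+\big\}.
\]
\item All equilibria under a given threshold scheme have the same profit. Moreover,
\begin{equation}\label{eq:thrupper}
\Pthr\le\sup_{\sigma:\,G(\sigma)>0}\left\{R(\sigma)-ck(\sigma)-c\,\frac{1-G(\sigma)}{G(\sigma)}\right\}.
\end{equation}
\end{enumerate}
\end{lemma}

\section{The Value of a Detector}

\subsection{Cobb--Douglas Matching}

Our first main result answers the question for the original matching function, with no restriction on how the detector enters the compensation.

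\begin{theorem}\label{thm:cd}
Let $f(u)=u^{1-\alpha}$. For all $\alpha,\gamma\in(0,1)$, $c>0$, $p$ and $g$,
\[
\Pdet\le(2-\alpha^2)\,\Pthr .
\]
Conversely, whenever $\alpha<\gamma$,
\begin{equation}\label{eq:cdlower}
\sup_{p,g,c}\frac{\Pmon}{\Pbl}\ge1+\left(1-\frac\alpha\gamma\right)\left(\frac\alpha\gamma\right)^{\alpha/(1-\alpha)} .
\end{equation}
Hence, for each $\gamma\in(0,1)$, the suprema of $\Pdet/\Pthr$ and of $\Pdet/\Pbl$ over $\alpha,p,g,c$ both equal $2$.
\end{theorem}

Thus threshold schemes have the same worst-case guarantee as the whole class of blind schemes. In the worst case, knowing the likelihood ratio of every piece of content does not help.

We outline the proof of the upper bound. Suppose that a detector earns much more than $\Pthr$. By concavity, a scaled-down version of its outcome still earns more than $\Pthr$, so the rent in (\ref{eq:thr}) must be large over a whole range of $\sigma$. The rent is large only if GenAI often produces neglected content. Averaging over the GenAI share $\mu$ with density $\alpha\mu^{\alpha-1}$ turns this into a lower bound on $R_0=\E_g s^{-\alpha}$, and $\gamma R_0\le\Pthr$ then gives a contradiction.

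There is one complication. A detector also lets the platform pay humans to enter the styles where GenAI earns its revenue. This lowers $A$, and with it the bonus that every other creator demands. The best detector-based outcome therefore need not be any $h_\sigma$. The proof bounds the gain from such targeting within the same average.

\subsection{General Matching Functions}

Let $K_0:=1$ and $K_{n+1}(t):=\int_0^tK_n(x/(1+x))\,dx$ for $t\ge0$. By induction $0\le K_n(t)\le t^n/n!$. Hence $K:=\sum_nK_n$ is a smooth increasing function with $K(t)\le e^t$ and
\begin{equation}\label{eq:K}
K'(t)=K\!\left(\frac t{1+t}\right),\qquad K(0)=1 .
\end{equation}
We put $\kappa:=K(1)\approx2.356$.\footnote{We have $K_1(t)=t$, $K_2(t)=t-\ln(1+t)$ and $K_3(t)=t+t\ln(1+t)-(t+\frac12)\ln(1+2t)$. Together with $K_{n+1}(1)\le K_n(1/2)$, these give $2.35<\kappa<2.37$.}

\begin{theorem}\label{thm:gen}
For every matching function $f$ and all $\gamma\in(0,1)$, $c>0$, $p$ and $g$,
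\[
\Pmon\le K(\TV(p,g))\,\Pthr\le\kappa\,\Pthr .
\]
The supremum of $\Pmon/\Pthr$ over $f,\gamma,c,p,g$ equals $\kappa$.
\end{theorem}

The delay in (\ref{eq:K}) comes from displacement. Suppose that demand saturates at $u=1$ and that the GenAI share is $\mu$. The gain from one more human creator depends on how often a GenAI draw is wasted, which is $G(1/\mu)$. The same number determines the rent of the threshold scheme with $\sigma=1/\mu$. In the worst case, that scheme displaces GenAI content until its share is $\mu/(1+\mu)$. So the marginal gain at $\mu$ is tied to the profit at $\mu/(1+\mu)$.

For general $f$, the gain from targeting is no longer bounded.

\begin{proposition}\label{prop:unb}
For every $n\ge1$ there are $f,c,p,g$ such that, with $\gamma=4^{-n}$, we have $\Pdet\ge(n/23)\,\Pmon$. In particular, $\Pdet/\Pthr$ is unbounded over all matching functions and commission rates.
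\end{proposition}

\subsection{Comparison with the First Best}

Let $S^*:=\sup_h\{\E f(u)-ck\}$ be the largest joint surplus of the platform and the creators. Exit and the removal of content cannot increase it. So $S^*$ bounds the profit of every policy under which creators participate voluntarily, including policies with fines or bans.

\begin{proposition}\label{prop:fb}
For every matching function, $S^*\le\kappa\sup_{\gamma\in(0,1)}\Pthr$. For Cobb--Douglas matching, $S^*\le(2-\alpha^2)\sup_{\gamma\in(0,1)}\Pthr$. The best constants that hold uniformly over these two classes are $\kappa$ and $2$, respectively.
\end{proposition}

\section{Examples}

This section proves the lower bounds. We take $\X=[0,1]$ and $p=1$, and describe $g$ through the law of $s$. Any law with mean one and compact support in $(0,\infty)$ can be obtained by letting $g$ be its quantile function.

\subsection{A Two-Level GenAI Distribution}\label{sec:two}

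We prove (\ref{eq:cdlower}). Let $\alpha<\gamma$ and $\ell,\eta\in(0,1)$, and set
\[
c:=(1-\alpha)\ell^{-\alpha},\qquad \varepsilon:=\ell\,(\alpha/\gamma)^{1/(1-\alpha)}<\ell .
\]
Let $s=\varepsilon$ on a set of mass $1-\eta$, and $s=(1-(1-\eta)\varepsilon)/\eta$ on the rest.

Under a blind scheme $W$ the profit is $\E[u^{1-\alpha}-u(V+W)]$. Where $h>0$ we have $V+W\ge c$, so the integrand is at most $\max_v(v^{1-\alpha}-cv)=\alpha\ell^{1-\alpha}$. Where $h=0$ it is at most $\gamma s^{1-\alpha}$, which equals $\alpha\ell^{1-\alpha}$ on the lower level. Therefore
\begin{equation}\label{eq:blindex}
\Pbl\le\alpha\ell^{1-\alpha}+\eta^\alpha .
\end{equation}
Now choose $\sigma$ with $\lambda(\sigma)=\ell$, so that $m(\sigma)=(1-(1-\eta)\ell)/(1-(1-\eta)\varepsilon)$. As $\eta\to0$,
\[
R(\sigma)\to\ell^{1-\alpha},\qquad k(\sigma)\to\frac{\ell-\varepsilon}{1-\varepsilon},\qquad B(\sigma)\to(\gamma-\alpha+a\varepsilon)\ell^{-\alpha}>0 .
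\]
Next let $\ell\to0$, which keeps $\varepsilon/\ell$ fixed. The profit of the uniform bonus in Lemma \ref{lem:lower}, divided by $\ell^{1-\alpha}$, tends to $\alpha+(\gamma-\alpha)\varepsilon/\ell$. Dividing by $\alpha$ gives (\ref{eq:cdlower}).

\subsection{A Continuum of Levels}\label{sec:cont}

We show that $\kappa$ cannot be lowered. For small $\delta>0$, let
\[
f(u):=\min\{u,1\}+\delta^2\frac u{1+u},\qquad c:=1-\delta,\qquad \Theta(\sigma):=1-\frac1\kappa K\!\left(\frac1{1+\sigma}\right).
\]
Then $\Theta(0)=0$ and $0<\Theta'(\sigma)=O((1+\sigma)^{-2})$. Give $s$ the density $\delta\Theta'(\sigma)/\sigma$ on $[\delta,1/\delta]$. This part has mass $O(\delta\ln(1/\delta))$ and contributes $O(\delta)$ to the mean. Add atoms at $\delta^2$ and $\delta^{-2}$ so that the total mass and the mean are both one. Then $G=0$ beyond $\delta^{-2}$, and
\[
1-G(\sigma)=\delta\Theta(\sigma)+O(\delta^2)\qquad\text{uniformly for }0<\sigma\le\delta^{-2}.
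\]
Fix such a $\sigma$ and write $m=m(\sigma)$, $k=k(\sigma)$. We have $\min\{u_\sigma,1\}=h_\sigma+\min\{ms,1\}$, and (\ref{eq:K}) gives $\Theta(1/\mu)=1-K'(\mu)/\kappa$. Hence
\[
R(\sigma)-ck=\delta k+\int_0^m(1-G(1/\mu))\,d\mu+O(\delta^2)=\delta\left(1-\frac{K(m)-1}\kappa\right)+O(\delta^2).
\]
Since $m\ge1/(1+\sigma)$, this is at most $\delta/\kappa+\delta\Theta(\sigma)+O(\delta^2)$. The last term in (\ref{eq:thrupper}) is $\delta\Theta(\sigma)+O(\delta^2)$. Thus
\begin{equation}\label{eq:kappaex}
\Pthr\le\delta/\kappa+O(\delta^2)\qquad\text{uniformly in }\gamma .
\end{equation}
On the other hand, $h=1$ is an equilibrium under the uniform bonus $c$. For $\gamma=1-\delta^2$ its profit is $\gamma f(1)-c\ge\delta-\delta^2$. So $\liminf_{\delta\to0}\Pmon/\Pthr\ge\kappa$.

\subsection{Targeted Bonuses}\label{sec:target}

We prove Proposition \ref{prop:unb}. Let $\gamma=4^{-n}$, $\delta:=\gamma^2/8$ and $\eta_i:=2^{-i}$. For $i=1,\dots,n$, take a niche of mass $\pi_i:=\delta/\eta_i^2$ on which $s=s_i:=(1+\eta_i)^2/a\le3$. Then
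\[
\sum_i\pi_i\le\gamma/6,\qquad \chi:=\sum_i\pi_is_i\le4\delta/\gamma=\gamma/2 .
\]
Let $\varepsilon>0$ be small. The rest of $\X$ consists of a spike of mass $\varepsilon$ and a background on which $s=\varepsilon$. On the spike, $s$ is the constant that makes $\E s=1$. Set $c:=1-a\chi$ and $f(u):=\min\{u,1\}+\varepsilon u/(1+u)$.

Let $\Psi(h):=\E f(u)-ck-a\E_g\varphi(u)$. Taking $h_1=0$ in (\ref{eq:compare}) gives $\Pi\le\Psi(h)$ at every equilibrium. Suppose that $u$ has the constant value $u_i$ on niche $i$. We have $\E\min\{u,1\}=1-\E(u-1)_+$, and the spike contributes at least $m(1-\chi)-O(\varepsilon)$ to $\E(u-1)_+$. Keeping only the niches in $\E_g\varphi(u)$, we get
\begin{equation}\label{eq:psi}
\Psi(h)\le\gamma\chi m+\sum_i\pi_i(u_i-1)_+\left(\frac{as_i}{u_i}-1\right)+O(\varepsilon).
\end{equation}

Consider a monotone scheme. By Lemma \ref{lem:upper}, $u_i>1$ implies $u_i=ms_i$. So the sum can be positive only if $m>0$ and $y:=a/m-1>0$. In that case $(ms_i-1)_+\le(3\eta_i-y)_+$, and the sum is at most $3\delta\sum_{i:\,3\eta_i>y}y/\eta_i\le18\delta$. Hence $\Pmon\le22\delta+O(\varepsilon)$.

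Now let $h=0$ on the spike and $h=1+\eta_i-s_i/2\in[0,1/2]$ on niche $i$. On the background, let $h$ be the constant that makes $m=1/2$; it lies in $(0,0.6)$. Pay $\WA=0$ and $\WH=\E_gV+c-V$. This is nonnegative, because $V\le a(1+\varepsilon)\le c$ for small $\varepsilon$. Every creator is indifferent, and the profit equals $\Psi(h)$. For this strategy (\ref{eq:psi}) is an equality up to $O(\varepsilon)$. Since $u_i=1+\eta_i$, each niche contributes exactly $\delta$. Hence $\Pdet\ge n\delta-O(\varepsilon)$, and the proposition follows for small $\varepsilon$.

\section{Conclusion}

With Cobb--Douglas matching and nonnegative compensation, a platform that looks only at revenue can earn at least half of what it could earn with perfect knowledge of provenance. No larger fraction can be guaranteed for all $\alpha$, even with an ideal classifier of content. For general concave matching and monotone schemes, the corresponding fraction is $1/\kappa\approx0.42$.

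The constants are exact over the stated classes, but we have not determined the worst case for each fixed $\alpha$. For $\alpha<\gamma$ it lies between (\ref{eq:cdlower}) and $2-\alpha^2$. Our bounds also concern only the profit in one period. A detector can additionally filter the training data of later GenAI models, and its value in that role remains to be quantified.

\appendix
\begin{center}
{\Large Appendix}
\end{center}
\section{Omitted Proofs}

When a level $\bar\sigma$ has been fixed, a bar denotes evaluation at $\bar\sigma$. For example, $\bar m=m(\bar\sigma)$ and $\bar u=u_{\bar\sigma}$.

\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
\emph{Part 1:} Let $\nu$ be a supergradient of $f$ at $\lambda(\sigma)$. At each point, either $u_\sigma=\lambda(\sigma)$, or $u\ge m(\sigma)s=u_\sigma>\lambda(\sigma)$. In both cases $f(u)-f(u_\sigma)\le\nu(u-u_\sigma)$, and the right side has mean zero. For the last claim, the strategy $\theta h_{\sigma'}$ has GenAI share $m(\sigma)$ and supply ratio $(1-\theta)s+\theta u_{\sigma'}$. Apply the first claim and the concavity of $f$.

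\emph{Part 2:} At $h_\sigma$ we have $V+B(\sigma)-A-c=a\varphi(u_\sigma)-a\varphi(\lambda(\sigma))$. This is nonpositive, and it vanishes wherever $h_\sigma>0$.

\emph{Part 3:} Let $G^+(\sigma):=\PP_g[s>\sigma]$. It suffices to prove (\ref{eq:thr}) with $G^+$ in place of $G$, since $G(\sigma)=\lim_{\sigma'\uparrow\sigma}G^+(\sigma')$ and $R,B,k$ are continuous.

If $B(\sigma)\ge0$, take $\underline v=a\varphi(\lambda(\sigma))$ and $w=B(\sigma)/G^+(\sigma)$. At $h_\sigma$ the bonus is paid exactly on $\{s\le\sigma\}$. There the total pay exceeds $A$ by $aD(\sigma)+wG^+(\sigma)=c$, and elsewhere the total pay is smaller. So $h_\sigma$ is an equilibrium. The paid content has mass $1-m(\sigma)G^+(\sigma)$. The cost is therefore $B\,(1/G^+-m)=B\,(k+(1-G^+)/G^+)$, as claimed.

If $B(\sigma)<0$, there is $\sigma_0>\sigma$ with $B(\sigma_0)=0$, since $B=c$ for large arguments. By Part 2, $h_{\sigma_0}$ is an equilibrium with $w=0$. Its profit is $\gamma R(\sigma_0)\ge\gamma R(\sigma)$.

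Taking $\sigma<\inf s$ in (\ref{eq:thr}) gives $\Pthr\ge\gamma R_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

\begin{proof}
Let $L:=A+c$. We use the following observation, adapted from \citet[Lemma 5.1 of the April version]{C26}. Suppose that $m>0$ and that $T\le V+\WH$ is a strictly decreasing function of $u$. Then $T\le L$. Indeed, if $T>L$ somewhere, then $h=1$ and $u>1$ at all such points. At all other points $u$ is larger still, which contradicts $\E u=1$.

\emph{Part 1:} We have $V\le L$ almost everywhere. For $m>0$ this is the observation, and for $m=0$ it holds because $V$ is constant. Also $\WH\ge L-V$ wherever $h>0$. Since $h-h_1=u-u_1+(m_1-m)s$,
\[
\E[h\WH]\ge\E[(h-h_1)(L-V)]=-\E[(u-u_1)V]+(m_1-m)(c+\E_g\WA).
\]
Adding $m\E_g\WA$ shows that the total compensation is at least $c(m_1-m)-\E[(u-u_1)V]$. As $uV=af(u)$, this gives (\ref{eq:compare}).

\emph{Part 2:} If $m=1$, then $h=h_\sigma$ for small $\sigma$, and $\Pi\le\gamma R_0$. If $m=0$, then $V$ is constant and $\WH\ge c$ almost everywhere. So $\Pi\le\gamma f(1)-c$, which is the limit of $\gamma R-kB_+$ as $\sigma\to\infty$.

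Let $0<m<1$, and apply the observation to $T=V+\WH$. On $\{h>0\}$ we have $T=L$, so $u$ takes its minimum value $\lambda$ there. Hence $u=\max\{ms,\lambda\}$, and $\E u=1$ gives $h=h_\sigma$ with $\sigma=\lambda/m$. On $\{h>0\}$ we have $\WH=A+c-a\varphi(\lambda)\ge B(\sigma)$. Therefore $\Pi\le\gamma R(\sigma)-k(\sigma)B(\sigma)_+$.

\emph{Part 3:} Write $T=V+\WH$, so that $A=\E_gT$ and $\Pi=\E f(u)-\E[uT]$. The first claim follows from the monotonicity argument of \citet{LL07}. For two equilibria $h,h'$, adding $\E[(h-h')(T-L)]\ge0$ and $\E[(h'-h)(T'-L')]\ge0$ gives $\E[(u-u')(T-T')]\ge0$. Since $T$ is a fixed, strictly decreasing function of $u$, we get $u=u'$ almost everywhere, and the profits agree.

For (\ref{eq:thrupper}), the case $m=0$ is impossible, since it would give $T=A<L$ almost everywhere. If $m=1$, then $\Pi\le R_0$. Otherwise $h=h_\sigma$, with $T=L$ on $\{s\le\sigma\}$. Then $c=\E_g[L-T]\le LG^+(\sigma)$ and $\E[uT]=kL+mA=L-mc$. So $G^+(\sigma)>0$ and $\Pi\le R(\sigma)-c\,(1/G^+(\sigma)-m)$. Finally, $G^+(\sigma)=\lim_{\sigma'\downarrow\sigma}G(\sigma')$.
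\end{proof}

\subsection{Proof of Theorem \ref{thm:cd}}

\begin{proof}
The bound (\ref{eq:cdlower}) was proved in \S\ref{sec:two}, and its right side tends to $2$ as $\alpha\to0$. It remains to prove the upper bound. Fix an equilibrium under any scheme, with supply ratio $u$, GenAI share $m$ and profit $\Pi$. For every $\sigma$,
\begin{equation}\label{eq:vi}
\E[u_\sigma^{-\alpha}(u-u_\sigma)]=\E\big[(\lambda(\sigma)^{-\alpha}-u_\sigma^{-\alpha})(u_\sigma-u)\big]\le D(\sigma)(m(\sigma)-m).
\end{equation}
Indeed, the first factor in the middle is nonnegative. Where it is positive, $u_\sigma=m(\sigma)s$ and so $u_\sigma-u\le(m(\sigma)-m)s$. Note also that $D$ takes every positive value, since $D(\sigma)\to\infty$ as $\sigma\to0$.

\emph{Part 1 (The case $\gamma\le\alpha$):}
Choose $\sigma_0$ with $aD(\sigma_0)=c$, so that $\Pthr\ge\gamma R(\sigma_0)$. Let $v:=u_{\sigma_0}$ and $t:=u/v$. By (\ref{eq:compare}) with $h_1=h_{\sigma_0}$, and by (\ref{eq:vi}),
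\[
\Pi\le\E[u^{1-\alpha}-avu^{-\alpha}-av^{-\alpha}(u-v)]=\E\Big[v^{1-\alpha}\big\{\gamma t^{1-\alpha}-a(t-1)(1-t^{-\alpha})\big\}\Big].
\]
For $t\le1$ the term in braces is at most $\gamma$. For $t>1$, use $t^{1-\alpha}\le1+(1-\alpha)(t-1)$, $1-t^{-\alpha}\ge\alpha(1-1/t)$ and $a\alpha\ge\gamma(1-\alpha)$. They bound that term by $\gamma(1+(1-\alpha)(t-1)/t)$. Hence $\Pi\le(2-\alpha)\Pthr\le(2-\alpha^2)\Pthr$.

\emph{Part 2 (Two bounds on the profit when $\gamma>\alpha$):}
From now on $a<1-\alpha$. Choose $\sigma^*$ with $(1-\alpha)D(\sigma^*)=c$. This is the uncompensated equilibrium at commission $\alpha$, a choice suggested by the efficiency condition of \citet{H90}. If $m\le m(\sigma^*)$, let $\bar\sigma:=\sigma^*$. Otherwise choose $\bar\sigma<\sigma^*$ with $m(\bar\sigma)=m$. In both cases
\begin{equation}\label{eq:slack}
m\le\bar m,\qquad c\le(1-\alpha)\bar D,\qquad c(\bar m-m)=(1-\alpha)\bar D(\bar m-m).
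\end{equation}
In particular $\bar B\le(\gamma-\alpha)\bar D$. By (\ref{eq:basic}), $\bar G>0$ and
\begin{equation}\label{eq:bonus}
\bar B_+/\bar G\le(\gamma-\alpha)\bar\lambda^{-\alpha}.
\end{equation}
Then (\ref{eq:thr}) and (\ref{eq:basic}) give
\begin{equation}\label{eq:alphaR}
\Pthr\ge\gamma\bar R-(\gamma-\alpha)\bar\lambda^{1-\alpha}\PP[s<\bar\sigma]\ge\alpha\bar R .
\end{equation}

Let $J:=\bar u^{1-\alpha}+(1-\alpha)\bar u^{-\alpha}(u-\bar u)-u^{1-\alpha}\ge0$. By (\ref{eq:vi}) and (\ref{eq:slack}),
\begin{equation}\label{eq:breg}
\E u^{1-\alpha}-c(\bar m-m)\le\bar R-\E J .
\end{equation}
We claim that, pointwise,
\begin{equation}\label{eq:point}
av(\bar u^{-\alpha}-u^{-\alpha})-J\le\frac{a\alpha}2v^{1-\alpha}\qquad\text{whenever }0\le v\le\bar u .
\end{equation}
This is clear if $u\le\bar u$. Otherwise let $t:=u/\bar u>1$, $y:=v/\bar u\le1$ and $\xi(x):=(1-x^{-\alpha})/\alpha$. Since $0<\xi'\le1$ on $[1,\infty)$,
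\[
J=\alpha(1-\alpha)\bar u^{1-\alpha}\int_1^t\xi(x)\,dx\ge a\alpha\,\bar u^{1-\alpha}\,\xi(t)^2/2 .
\]
So the left side of (\ref{eq:point}) is at most $a\alpha\bar u^{1-\alpha}(y\xi(t)-\xi(t)^2/2)\le a\alpha\bar u^{1-\alpha}y^2/2$. The claim follows from $y^2\le y^{1-\alpha}$.

Apply (\ref{eq:compare}) with $h_1=h_{\bar\sigma}$, then (\ref{eq:breg}), then (\ref{eq:point}) with $v=\bar u$. This gives the first bound:
\begin{equation}\label{eq:first}
\Pi\le\gamma\bar R+\E[a\bar u(\bar u^{-\alpha}-u^{-\alpha})-J]\le\left(\gamma+\frac{a\alpha}2\right)\bar R .
\end{equation}
Next, (\ref{eq:compare}) with $h_1=0$ and (\ref{eq:breg}) give
\[
\Pi\le\big\{\bar R-c\bar k-a\E_g\bar u^{-\alpha}\big\}+\E[as(\bar u^{-\alpha}-u^{-\alpha})-J].
\]
The term in braces equals $\gamma\bar R-\bar k\bar B$, because $\bar R=\bar k\bar\lambda^{-\alpha}+\bar m\E_g\bar u^{-\alpha}$. In the last term, split $s=\bar ms+\bar ks$. For the first piece use (\ref{eq:point}) with $v=\bar ms$. For the second use $u\le U:=1+\bar ms$. This gives the second bound:
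\begin{equation}\label{eq:second}
\Pi\le\gamma\bar R-\bar k\bar B+\frac{a\alpha}2\bar m^{1-\alpha}R_0+a\bar k\,\E_g[\bar u^{-\alpha}-U^{-\alpha}].
\end{equation}

\emph{Part 3 (Cases settled by the first bound):}
If $\alpha^2+\alpha\ge1$, then (\ref{eq:first}) and (\ref{eq:alphaR}) give $\Pi\le\bar R\le\Pthr/\alpha$. This suffices, since $\alpha(2-\alpha^2)-1=(1-\alpha)(\alpha^2+\alpha-1)\ge0$.

So let $\alpha^2+\alpha<1$. Then $\alpha<2/3$ and $1+\alpha<2-\alpha^2$. If $\gamma\bar R\le(1+\alpha)\Pthr$, the same two inequalities give
\[
\Pi\le\left(1-\frac\alpha2\right)\gamma\bar R+\frac{\alpha\bar R}2\le\frac{3+\alpha-\alpha^2}2\,\Pthr\le(2-\alpha^2)\Pthr .
\]
We may therefore assume that both $\gamma\bar R$ and $\Pi$ exceed $(1+\alpha)\Pthr$.

\emph{Part 4 (A family of threshold schemes):}
Define $\mu_1\in(0,1]$ by $\gamma R_0=\mu_1^\alpha\,\Pthr$. By convexity, $\mu_1^{1+\alpha}+(1+\alpha)(1-\mu_1)\ge1$. It follows that
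\begin{equation}\label{eq:bern}
\mu_1(z-\gamma R_0)\le z-\Pthr\qquad\text{for all }z\ge(1+\alpha)\Pthr .
\end{equation}
Fix $\mu\in(0,\mu_1)$. If $\mu\le\bar m$, let $\sigma:=\bar\sigma$ and $\theta:=1$. Otherwise choose $\sigma<\bar\sigma$ with $m(\sigma)=\mu$, and let $\theta:=(1-\mu)/\bar k$. In both cases
\[
m(\sigma)=\max\{\mu,\bar m\},\qquad k(\sigma)=\theta\bar k,\qquad 0\le1-\theta\le\mu .
\]
By Lemma \ref{lem:lower}, and by (\ref{eq:bern}) with $z=\gamma\bar R$,
\begin{equation}\label{eq:conc}
\gamma R(\sigma)\ge(1-\theta)\gamma R_0+\theta\gamma\bar R\ge\gamma\bar R-\mu(\gamma\bar R-\gamma R_0)>\Pthr .
\end{equation}
Comparing with (\ref{eq:thr}) shows that $B(\sigma)>0$. Since $\lambda(\sigma)\le\bar\lambda$, we have $D(\sigma)\ge\bar\lambda^{-\alpha}-\E_g\max\{\bar u,\mu s\}^{-\alpha}$, that is,
\begin{equation}\label{eq:Bdrop}
B(\sigma)\le\bar B-a\E_g[\bar u^{-\alpha}-\max\{\bar u,\mu s\}^{-\alpha}].
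\end{equation}
Moreover, $s<\sigma$ implies $\mu s<\bar\lambda$. So (\ref{eq:bonus}), $B(\sigma)\le\bar B$ and $G(\sigma)\ge\bar G$ give
\begin{equation}\label{eq:rent}
B(\sigma)\frac{1-G(\sigma)}{G(\sigma)}\le(\gamma-\alpha)\bar\lambda^{-\alpha}\PP_g[\mu s<\bar\lambda].
\end{equation}
Combining (\ref{eq:conc}), (\ref{eq:Bdrop}) and (\ref{eq:second}), we obtain
\[
\gamma R(\sigma)-k(\sigma)B(\sigma)\ge(1-\theta)\gamma R_0+\theta\Big(\Pi-\frac{a\alpha}2\bar m^{1-\alpha}R_0-a\bar k\,\E_g[\max\{\bar u,\mu s\}^{-\alpha}-U^{-\alpha}]\Big).
\]
Insert this and (\ref{eq:rent}) into (\ref{eq:thr}). Using $1-\mu\le\theta\le1$ and $\Pi\ge\gamma R_0$, we get
\begin{multline}\label{eq:key}
\Pi-\Pthr-\mu(\Pi-\gamma R_0)\le\frac{a\alpha}2\bar m^{1-\alpha}R_0+a\bar k\,\E_g\big(\max\{\bar u,\mu s\}^{-\alpha}-U^{-\alpha}\big)_+\\
+(\gamma-\alpha)\bar\lambda^{-\alpha}\PP_g[\mu s<\bar\lambda].
\end{multline}

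\emph{Part 5 (Averaging):}
Integrate (\ref{eq:key}) against $\alpha\mu^{\alpha-1}d\mu$ over $(0,\mu_1)$. By (\ref{eq:bern}) with $z=\Pi$, the left side gives
\[
\mu_1^\alpha\left(\Pi-\Pthr-\frac\alpha{1+\alpha}\mu_1(\Pi-\gamma R_0)\right)\ge\frac{\mu_1^\alpha(\Pi-\Pthr)}{1+\alpha}.
\]
The terms on the right are nonnegative. We extend the integral of the first to $(0,1)$, and those of the other two to $(0,\infty)$. Since $1\le U/\bar u\le1+1/\bar\lambda$, we have pointwise
\begin{gather*}
\int_0^\infty\big(\max\{\bar u,\mu s\}^{-\alpha}-U^{-\alpha}\big)_+\,\alpha\mu^{\alpha-1}d\mu=\alpha s^{-\alpha}\ln\frac U{\bar u}\le\alpha s^{-\alpha}\ln\left(1+\frac1{\bar\lambda}\right),\\
\int_0^\infty\bar\lambda^{-\alpha}\,\mathbf 1[\mu s<\bar\lambda]\,\alpha\mu^{\alpha-1}d\mu=s^{-\alpha}.
\end{gather*}
As $\E_gs^{-\alpha}=R_0$, the right side gives at most $(\gamma-\alpha+a\alpha C)R_0$, where
\[
C:=\tfrac12\bar m^{1-\alpha}+\bar k\ln(1+1/\bar\lambda).
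\]
The tangent to $x^{1/3}$ at $8/27$ gives $\bar m^{1-\alpha}\le\bar m^{1/3}\le\frac49+\frac34\bar m$. The tangent to $\ln x$ at $3$, with $\ln3\le\frac{10}9$, gives $\ln(1+1/\bar\lambda)\le\frac49+\frac1{3\bar\lambda}$. Since $\bar k\le\bar\lambda$ and $\bar m+\bar k=1$,
\[
C\le\tfrac29+\tfrac38\bar m+\tfrac49\bar k+\tfrac13\le1 .
\]
Finally, $\gamma-\alpha+a\alpha=(1-\alpha)\gamma$. We conclude that
\[
\frac{\mu_1^\alpha(\Pi-\Pthr)}{1+\alpha}\le(1-\alpha)\gamma R_0=(1-\alpha)\mu_1^\alpha\,\Pthr ,
\]
which is $\Pi\le(2-\alpha^2)\Pthr$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
The lower bound was proved in \S\ref{sec:cont}. By Lemma \ref{lem:upper}, it remains to show that $\gamma\bar R-\bar k\bar B_+\le K(\TV(p,g))\Pthr$ for each $\bar\sigma>0$. If $\bar B\le0$, then $\bar G>0$ by (\ref{eq:basic}), and (\ref{eq:thr}) gives $\gamma\bar R\le\Pthr$. So let $\bar B>0$, and rescale:
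\[
\hat f:=\frac f{\varphi(\bar\lambda)},\qquad\hat c:=\frac{\bar B}{\gamma\varphi(\bar\lambda)},\qquad P:=\frac{\Pthr}{\gamma\varphi(\bar\lambda)},\qquad S(\sigma):=\E\hat f(u_\sigma)-\hat c\,k(\sigma).
\]
Our goal is $\bar S\le K(\TV(p,g))P$. Since $B$ is nondecreasing, (\ref{eq:thr}) implies
\begin{equation}\label{eq:P}
S(\sigma)-\hat c\,\frac{1-G(\sigma)}{G(\sigma)}\le P\qquad\text{for all }\sigma\le\bar\sigma\text{ with }G(\sigma)>0 .
\end{equation}

\emph{Part 1 (Removing the matching function):}
For $\mu\in[\bar m,1]$, define
\[
\tau(\mu):=\frac{\E\max\{\mu s,\bar\lambda\}-1}{\bar\lambda},\qquad Y(\mu):=P+\bar\lambda\tau(\mu)-\hat c\,(\mu-\bar m).
\]
The function $\tau$ is Lipschitz, and $\bar\lambda\tau'(\mu)=G(\bar\lambda/\mu)$ almost everywhere. Also $\tau(\bar m)=0$ and
\begin{equation}\label{eq:tau1}
\tau(1)=\E(1-s/\bar\lambda)_+\le\TV(p,g).
\end{equation}
The function $v\mapsto\hat f(v)-\min\{v,\bar\lambda\}$ is nonnegative, vanishes at $\bar\lambda$, and is increasing on $[\bar\lambda,\infty)$. For $\sigma\le\bar\sigma$, at each point either $\bar u=\bar\lambda$ or $u_\sigma\ge\bar u>\bar\lambda$. So this function is at least as large at $u_\sigma$ as at $\bar u$. Hence
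\[
\E\hat f(\bar u)-\E\hat f(u_\sigma)\le\bar\lambda-\E\min\{u_\sigma,\bar\lambda\}=\E\max\{u_\sigma,\bar\lambda\}-1=\bar\lambda\,\tau(m(\sigma)),
\]
and therefore
\begin{equation}\label{eq:Y}
P+\bar S-S(\sigma)\le Y(m(\sigma))\qquad\text{for all }\sigma\le\bar\sigma .
\end{equation}
For small $\sigma$ we have $m(\sigma)=G(\sigma)=1$. So (\ref{eq:P}) and (\ref{eq:Y}) give $\bar S\le Y(1)$.

\emph{Part 2 (A differential inequality with delay):}
For $\mu\in[\bar m,1]$, put $\sigma:=\bar\lambda/\mu\le\bar\sigma$ and $G:=G(\sigma)$. We have $\E\hat f(\bar u)\ge\bar\lambda$. By (\ref{eq:basic}), we also have $1-\bar mG\le1-\bar m\bar G\le\bar\lambda$. If $G>0$, it follows that
\[
\bar\lambda\left(1-\frac{\hat c}G\right)\le\E\hat f(\bar u)-\frac{\hat c}G(1-\bar mG)=\bar S-\hat c\,\frac{1-G}G\le Y(m(\sigma)),
\]
where the last step uses (\ref{eq:P}) and (\ref{eq:Y}). Multiplying by $G/\bar\lambda$ gives, for almost every $\mu$,
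\begin{equation}\label{eq:delay}
Y'(\mu)=G-\hat c\le\tau'(\mu)\,Y(m(\sigma)).
\end{equation}
This also holds when $G=0$. From the definitions,
\[
m(\sigma)=\frac\mu{1+\bar\lambda\tau(\mu)}\in[\bar m,\mu],\qquad\lambda(\sigma)=\frac{\bar\lambda}{1+\bar\lambda\tau(\mu)} .
\]
Since $\max\{m(\sigma)s,\bar\lambda\}\le u_\sigma+\bar\lambda-\lambda(\sigma)$ and $\bar\lambda\le1$, we get
\begin{equation}\label{eq:shift}
\tau(m(\sigma))\le1-\frac{\lambda(\sigma)}{\bar\lambda}=\frac{\bar\lambda\tau(\mu)}{1+\bar\lambda\tau(\mu)}\le\frac{\tau(\mu)}{1+\tau(\mu)} .
\end{equation}

\emph{Part 3 (Comparison):}
Let $Z(\mu):=Y(\mu)-PK(\tau(\mu))$ and $Z^*(\mu):=\max_{[\bar m,\mu]}Z$. Then $Z$ is Lipschitz and $Z(\bar m)=0$, so $Z^*\ge0$. By (\ref{eq:delay}), (\ref{eq:K}), (\ref{eq:shift}) and the monotonicity of $K$, for almost every $\mu$,
\[
Z'(\mu)\le\tau'(\mu)\,Z(m(\bar\lambda/\mu))\le Z^*(\mu)/\bar\lambda .
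\]
Thus $Z^*(\mu)\le\bar\lambda^{-1}\int_{\bar m}^\mu Z^*$, and Gr\"onwall's inequality gives $Z^*=0$. With (\ref{eq:tau1}), we conclude that $\bar S\le Y(1)\le PK(\tau(1))\le PK(\TV(p,g))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fb}}

\begin{proof}
By Part 1 of Lemma \ref{lem:lower}, $S^*=\sup_\sigma\{R(\sigma)-ck(\sigma)\}$, where the strategy $h=1$ corresponds to the limit $\sigma\to\infty$. For fixed $\sigma$, we have $B(\sigma)\to c$ as $\gamma\to1$. So Part 2 of that lemma gives $S^*\le\sup_\gamma\Pmon$. The two upper bounds now follow from Theorems \ref{thm:gen} and \ref{thm:cd}.

In \S\ref{sec:cont} we have $S^*\ge f(1)-c\ge\delta$, while (\ref{eq:kappaex}) holds for all $\gamma$. So $\kappa$ is best possible.

For Cobb--Douglas matching, use the example of \S\ref{sec:two} with $\varepsilon=\ell\alpha^{1/(1-\alpha)}$. Then (\ref{eq:blindex}) holds for all $\gamma$. As $\eta\to0$ and then $\ell\to0$, the ratio of $R(\sigma)-ck(\sigma)$ to $\alpha\ell^{1-\alpha}$ tends to $1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. This tends to $2$ as $\alpha\to0$.
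\end{proof}

\end{document}
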